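# Linear System Identification When Every Trajectory Is Corrupted

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust identification methods often split their trajectories into buckets, fit each bucket, and take a median of the fits. Their guarantees assume that most buckets are accurate. We ask what can be learned when none is. Each bucket may carry a fault of arbitrary size in unknown directions, and we require only that no direction carry more than a fraction $\alpha$ of the faults. The usual geometric median tolerates no $\alpha>0$. For the median in the nuclear norm we find two exact thresholds: it recovers the transition matrix up to $\alpha=\sqrt2-1$, and its spectral-norm error is dimension-free up to $\alpha=1/4$. We then give a linearly convergent iteration with dimension-free error for every $\alpha<1/2$, a threshold that no method can exceed. Heavy-tailed noise turns out to create faults of the same kind. Under four noise moments, our estimators match the accuracy of a fault-free Gaussian bucket even when every trajectory comes from a faulty system. Without faults, they improve the bound of Kanakeri and Mitra by a factor of the state dimension, up to a logarithm.

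## 1 Introduction

Data-driven control begins with a model fitted to recorded trajectories. These often come from several experiments, or from several copies of one plant, and each copy may have its own defect. A broken link in a network, for instance, changes the transition matrix by a large term of low rank. When every copy has some defect, no trajectory follows the nominal dynamics.

Kanakeri and Mitra [1] identify $x_{t+1}=Ax_t+w_t$ from multiple trajectories under heavy-tailed noise and a small fraction of outliers. They compute an ordinary least squares (OLS) estimate in each bucket and return the geometric median in the Frobenius norm. This treats each estimate as a point that is either accurate or not. A matrix, however, can be wrong in a few directions and right in the others. *Can we recover $A$ when every bucket is wrong, provided that the buckets are wrong in different directions? How much may those directions overlap?*

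**Related Work.** Finite-sample bounds for multiple trajectories under light-tailed noise appear in [2, 3]. Work after [1] treats heavy tails along one trajectory [4] and adversarial disturbances or corruptions [5, 6]. Federated identification [7] allows the plants to differ, but its error grows with their differences.

The boosting theorems of Minsker [8] and Hsu and Sabato [9] hold in general norms and require a majority of accurate inputs. The sharper estimators of [10, 11] also need most of the data to follow the target model. Closest to our technique is Minsker's estimator of a matrix mean [12], which applies a score function to the spectrum of each sample. Its error is governed by the variance of the samples, which our faults make arbitrarily large.

When errors are sparse in a *known* basis, coordinatewise rules tolerate contamination of every input [13, 14]. We study the basis-free version of this model. Horwitz, Kahana and Hoshen [15] pose the recovery of a matrix from low-rank perturbations of it, for neural network weights, and evaluate an alternating scheme empirically. Averages of projectors serve as an identifiability condition in personalized PCA [16]. Matrix medians in several norms, including the nuclear norm, are used in image processing [17, 18]. We know of no earlier determination of how much directional corruption a matrix median, or any efficient rule, can withstand.

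Our contributions are as follows.

- **Problem Formulation.** We replace the fraction of bad buckets by the largest fraction $\alpha$ that is bad in any one direction. Standard medians fail for arbitrarily small $\alpha$.

- **An Algorithm with the Optimal Threshold.** A simple iteration has dimension-free spectral error for all $\alpha<1/2$, and no rule tolerates $\alpha=1/2$ (Theorem 2).

- **Exact Thresholds for the Nuclear Median.** This median breaks down at $\sqrt2-1$ (Theorem 1). Below $1/4$ it is accurate in all unitarily invariant norms at once. Above $1/4$ its spectral error can grow as a power of the dimension (Theorem 3).

- **Heavy-tailed Noise.** Both rules yield identification guarantees under faults, heavy tails and outliers together (Theorem 4). Heavy tails alone can make every bucket inaccurate (Proposition 1), so our question arises even in the model of [1].

**Notation.** Matrices are real and $d\times d$, with singular values $s_1\ge\dots\ge s_d$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The Ky Fan norm is $\|\cdot\|_{(k)}=s_1+\dots+s_k$, and $\|\cdot\|_\Phi$ denotes any unitarily invariant norm. Projectors are orthogonal, and $P^\perp=I-P$. The letter $C$ denotes a universal constant.

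## 2 Problem Formulation

There are $K$ plants, and plant $j$ evolves as
$$x_{t+1}=(A+S_j)x_t+w_t,\qquad x_0=0. \tag{1}$$
The matrix $A$ and the faults $S_j$ are deterministic and unknown. As in [1], the noise is i.i.d. with mean zero, $\mathbb E[w_tw_t^\top]=\sigma^2I$ and $\mathbb E[w_t(i)^4]=C_w\sigma^4$ for every coordinate $i$.

**Data Collection.** Each plant supplies $M$ trajectories, observed up to time $T+1$. All $N=MK$ trajectories are independent. An adversary may inspect them and replace up to $\eta N$ of them.

The following definition describes the estimates that such data produce.

**Definition 1.** Matrices $A_1,\dots,A_K$ form an *$(\alpha,\beta)$-corruption of $A$ with errors $E_j$* if there is a set $J\subseteq[K]$ with $|J|\ge(1-\beta)K$ such that
$$A_j=A+S_j+E_j,\qquad S_j=P_jS_jQ_j\qquad(j\in J),$$
where the projectors $P_j,Q_j$ satisfy
$$\frac1K\sum_{j\in J}P_j\preceq\alpha I,\qquad \frac1K\sum_{j\in J}Q_j\preceq\alpha I. \tag{2}$$
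We call $\alpha$ the *load* and abbreviate $\frac1K\sum_{j\in J}$ to $\operatorname{av}$.

**Problem 1.** Given $A_1,\dots,A_K$, estimate $A$ with an error controlled by the $E_j$ alone. Determine the largest load for which this is possible.

We make three comments.

1. The case $\alpha=0$ is the classical outlier model. At the other extreme, faults with mutually orthogonal column spaces and mutually orthogonal row spaces have load $1/K$, although they affect every input.

2. Standard rules fail. Let $K=d\ge3$, $A=0$ and $A_j=Lh_jh_j^\top$, where the vectors $h_j=e_j-\frac2d\mathbf 1$ are orthonormal. The load is $1/d$ and $E_j=0$.
   - Every affine combination of the inputs has norm at least $L/d$. This covers the Frobenius median and any rule that selects an input.
   - The matrix $LI/2$ is at spectral distance $L/2$ from each input, so every spectral-norm median has norm at least $L/2$.
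   - The entrywise median has $(1,1)$ entry $4L/d^2$.

   All three errors are unbounded in $L$.

3. Both conditions in (2) are needed. For large $L$, the inputs $Le_jv^\top$, $j\in[d]$, are explained by $A=0$ and also by $A=e_1v^\top$, each with column load close to $1/d$.

## 3 Robust System Identification Algorithm

We retain the first two steps of [1] and replace the third.

**Step 1: Bucketing.** Bucket $\mathcal B_j$ holds the trajectories of plant $j$. When there are no faults, any fixed partition into $K$ equal parts will do.

**Step 2: Local Estimation.** Let $A_j$ minimize $\sum_{i\in\mathcal B_j}\|x^{(i)}_{T+1}-\theta x^{(i)}_T\|^2$ over matrices $\theta$.

**Step 3: Boosting.** We consider two rules. A *nuclear median* is any minimizer of the convex function
$$F(\theta)=\frac1K\sum_{j=1}^K\|\theta-A_j\|_* .$$

The *annealed rule* has a parameter $\gamma\in(0,1]$. Put $\psi(H)=2H(I+H^\top H)^{-1}$, start at $\theta_0=0$, and iterate
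$$R_n=\frac4\gamma\Big(1-\frac{\gamma^2}{36}\Big)^n\max_j\|A_j\|,\qquad \theta_{n+1}=\theta_n-\frac{\gamma R_n}{9K}\sum_{j=1}^K\psi\Big(\frac{\theta_n-A_j}{R_n}\Big). \tag{3}$$
If all inputs vanish, set $\theta_n=0$. The map $\psi$ sends each singular value $s$ to $2s/(1+s^2)$, so $\|\psi(H)\|\le\min\{1,2\|H\|\}$. Summing the step lengths gives
$$\|\theta_m-\theta_n\|\le 4R_n/\gamma\qquad(m\ge n). \tag{4}$$
The iterates therefore converge linearly, and the output is their limit. Each step costs $O(Kd^3)$ operations.

The map $\psi$ is the gradient of $\log\det(I+H^\top H)$, a familiar surrogate for rank [19]. Shrinking the scale of a nonconvex loss is the idea of graduated nonconvexity [20]. Neither rule needs the noise level, the ranks of the faults or their sizes.

## 4 Warm Up: Exact Recovery

We first ask when the nuclear median removes the faults completely.

**Theorem 1.** *Consider an $(\alpha,\beta)$-corruption with $\gamma:=1-2\beta-(1+\sqrt2)\alpha>0$. Every nuclear median $\hat A$ satisfies*
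$$\|\hat A-A\|_*\le\frac2\gamma\operatorname{av}\|E_j\|_* .$$
*Conversely, for each $\alpha>\sqrt2-1$ there are $(\alpha,0)$-corruptions with $d=2$ and $E_j=0$ whose nuclear medians are all arbitrarily far from $A$.*

**Discussion.** For scalars, the median tolerates any load below $1/2$. For matrices the exact value is $\sqrt2-1\approx0.414$, and the loss occurs already in dimension two. It comes from faults that are oblique to one another.

**Proof Sketch for Theorem 1.** Moving from $A$ to $A+X$ increases the distance to a fault-free input by $\|X\|_*$. The next lemma bounds how much of this increase a fault can cancel.

**Lemma 1.** *Let $X=\sum_is_iu_iv_i^\top$ be a singular value decomposition (SVD), and let $S=PSQ$ for projectors $P,Q$. Then*
$$\|X-S\|_*-\|S\|_*\ge\|X\|_*-\frac{1+\sqrt2}2\sum_is_i\big(\|Pu_i\|^2+\|Qv_i\|^2\big).$$

The right side is affine in $P$ and $Q$, so it can be averaged using (2). Appendix B gives the details.

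## 5 The Spectral Norm

Robust control design calls for spectral-norm bounds. Deriving one from Theorem 1 costs a factor of $d$. The annealed rule avoids this factor and tolerates a larger load.

**Theorem 2 (Main Result).** *Consider an $(\alpha,\beta)$-corruption, and let $0<\gamma\le1-2\alpha-2\beta$. For every $n$, the iterates (3) satisfy*
$$\|\theta_n-A\|\le\max\Big\{R_n,\ \frac{60}{\gamma^2}\operatorname{av}\|E_j\|\Big\}.$$
*Conversely, if $\alpha+\beta=1/2$ and $\alpha K,\beta K$ are integers, no rule has bounded error, even when all $E_j=0$.*

The nuclear median gives a stronger conclusion over a smaller range of loads.

**Theorem 3.** *Consider an $(\alpha,\beta)$-corruption with $\gamma:=1-2\beta-4\alpha>0$. For every nuclear median $\hat A$ and every unitarily invariant norm,*
$$\|\hat A-A\|_\Phi\le\frac{12}\gamma\operatorname{av}\|E_j\|_\Phi .$$
*Conversely, fix an integer $b\ge2$. For infinitely many $d$ there is a $(\frac14+\frac1b,0)$-corruption with $\|E_j\|\le1$ whose unique nuclear median satisfies $\|\hat A-A\|\ge(d/2)^{1/(b\log b)}$.*

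**Discussion.** For $\beta=0$ and $\|E_j\|\le1$, Theorems 1–3 give the following worst-case spectral errors.

| Load | Nuclear median | Annealed rule |
|---|---|---|
| $\alpha<1/4$ | bounded uniformly in $d$ | bounded uniformly in $d$ |
| $1/4<\alpha<\sqrt2-1$ | between $d^{\Omega(1)}$ and $O(d)$ | bounded uniformly in $d$ |
| $\sqrt2-1<\alpha<1/2$ | infinite | bounded uniformly in $d$ |

Theorem 3 is also useful in the classical case $\alpha=0$. There the results of [8, 9] use a separate median for each norm, whereas one nuclear median serves all unitarily invariant norms.

**Proof Sketch for Theorems 2 and 3.** For a full SVD $H=U\Lambda V^\top$, write $\operatorname{sgn}H=UV^\top$. This is a subgradient of the nuclear norm at $H$. Both proofs use the fact that a faulty input still pulls the estimate toward $A$ along the directions in which the estimate is worst.

**Lemma 2.** *Let $H=X-S-E$, where $\|X\|\le1$ and $S=PSQ$ for projectors $P,Q$. For unit vectors $u,v$, put $\zeta=\|E\|+\sqrt{2(1-u^\top Xv)}$. Then*
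$$\tfrac12\big(1-u^\top(\operatorname{sgn}H)v\big)\le1-u^\top\psi(H)v\le\|Pu\|^2+\|Qv\|^2+3\zeta .$$

The factor $\frac12$ accounts for the gap between the thresholds $1/4$ and $1/2$. For Theorem 2, the lemma shows that $\|\theta_n-A\|\le R_n$ persists until $R_n$ reaches the noise level. For Theorem 3, we clip the singular values of the error at a moving level. Each clipped direction is then a leading singular direction, so the lemma applies to all of them. The counterexample passes the error up a tree, enlarging it at each level. See Appendices C and D.

## 6 System Identification under Faults and Heavy-tailed Noise

We return to the model (1). Assume $S_j=P_jS_jQ_j$, where the projectors satisfy (2) with $J=[K]$. Define
$$G_j=\sum_{t=0}^{T-1}(A+S_j)^t\big((A+S_j)^t\big)^\top,\qquad \kappa_w=\sigma^{-4}\big\|\mathbb E\big[\|w_t\|^2w_tw_t^\top\big]\big\| .$$
Let $G\succ0$ satisfy $G\preceq G_j$ for all $j$. The choice $G=I$ is always valid. Taking traces gives $d\le\kappa_w\le d^2C_w$. When the noise coordinates are independent, $\kappa_w=d-1+C_w$.

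**Theorem 4.** *Let $\gamma\in(0,1]$, $\delta\in(0,1)$ and $\beta=\eta N/K$. Suppose that*
$$K\ge96\gamma^{-1}\log(3d^2/\delta),\qquad M\ge32\kappa_w\log(32d/\gamma).$$
*With probability at least $1-\delta$, both of the following hold.*

*(a) If $2\alpha+2\beta\le1-\gamma$, the output of the annealed rule with parameter $\gamma/2$ satisfies*
$$\|\hat A-A\|\le\frac C{\gamma^3}\sqrt{\frac{dK}{N\lambda_{\min}(G)}} .$$

*(b) If $4\alpha+2\beta\le1-\gamma$, every nuclear median satisfies, in every unitarily invariant norm,*
$$\|\hat A-A\|_\Phi\le\frac C{\gamma^2}\sqrt{\frac{dK}N}\;\|G^{-1/2}\|_\Phi .$$

**Discussion.** No stability is assumed, and the faults may be arbitrarily large. Since $N/K=M$, part (a) has the order of the Gaussian OLS bound [2] for one fault-free bucket.

Without faults, take $\gamma=1/2$, $G=G_1$ and $K$ of order $\log(2d/\delta)+\eta N$. The error is then at most
$$C\sqrt{\frac d{\lambda_{\min}(G)}}\left(\sqrt{\frac{\log(2d/\delta)}N}+\sqrt\eta\right).$$
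The bound in [1] has $d^{3/2}$ in place of $\sqrt d$, and $\log(1/\delta)$ in place of $\log(2d/\delta)$. Its bucket size also depends on $A$, while ours does not. We do not claim optimal dependence on $\delta$ or $\eta$; computationally harder estimators do better in related fault-free models [10, 11].

**Proof Sketch for Theorem 4.** The OLS error of a bucket may have a few large singular values. A variance bound prevents their singular vectors from favoring any direction. We can therefore count them as additional faults of small load (Appendix E).

**Why majorities are not enough.** The authors of [1] suggest two ways to improve their bound: sharpen the per-bucket error $d/\sqrt M$, and aggregate in the spectral norm. The next result shows that the first is impossible under their assumptions. It also shows that a spectral-norm median inherits the per-bucket error.

**Proposition 1.** *Let $K\ge3$, $\lambda=\log(20K)$ and $d\ge20(K\lambda)^2$. Take $A=0$, with no faults or outliers, and put $a=d/\sqrt{\lambda M}$. For all large $M$ there is a noise law with $C_w=aM$ for which the following hold with probability at least $0.85$.*

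1. *Every bucket has $\|A_j-A\|\ge0.9a$.*
2. *Every spectral-norm median has error at least $a/3$, and every affine combination of the $A_j$ has error at least $0.9a/K$.*
3. *The nuclear median, and the annealed rule with $\gamma\le1/3$, return $A$ exactly.*

Here $M/(d^2C_w)\to\infty$ as $M\to\infty$, so the bucket-size condition of [1] holds. The proof is in Appendix F.

## 7 Conclusion

Boosting matrix estimates requires a majority in each direction, and no single estimate has to be accurate. An efficient iteration attains the optimal load $1/2$. The nuclear median has exact thresholds $1/4$ and $\sqrt2-1$. Several questions remain open.

1. For a Schatten $p$-norm with $1<p<\infty$, the dimension-free threshold of the nuclear median lies in $[1/4,\sqrt2-1]$. What is its value?
2. Can one efficient rule handle all unitarily invariant norms up to load $1/2$?
3. What is the optimal statistical error as a joint function of $\alpha$, $K$ and $M$?

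## Appendix A: Preliminary Results and Facts

**Fact 1 (Ky Fan dominance [21]).** If $\|X\|_{(k)}\le\|Y\|_{(k)}$ for all $k$, then $\|X\|_\Phi\le\|Y\|_\Phi$ for every unitarily invariant norm.

**Fact 2 (Pinching).** For projectors $P,Q$, we have $\|H\|_*\ge\|PHQ\|_*+\|P^\perp HQ^\perp\|_*$. This follows by duality, since $PZQ+P^\perp Z'Q^\perp$ is a contraction whenever $Z$ and $Z'$ are.

**Fact 3 (Powers–Størmer [22]).** For $Y,Z\succeq0$, we have $2\operatorname{tr}(Y^{1/2}Z^{1/2})\ge\operatorname{tr}Y+\operatorname{tr}Z-\|Y-Z\|_*$.

**Fact 4 (Ahlswede–Winter [23]).** Let $Y_1,\dots,Y_n$ be independent symmetric matrices with $\mathbb Ee^{Y_i}\preceq e^aI$. Then $\mathbb P(\lambda_{\max}(\sum_iY_i)\ge t)\le de^{na-t}$ for every real $t$.

In particular, let $\Pi_j$ be independent random projectors with $\mathbb E\Pi_j\preceq pI$. Taking $Y_j=(\log2)\Pi_j$ gives
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_{j=1}^K\Pi_j\Big)\ge2pK\Big)\le d(e/4)^{pK}\le de^{-pK/3}. \tag{5}$$

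## Appendix B: Proof of Theorem 1

**Proof of Lemma 1.** Write the SVD as $X=U_0\Sigma V_0^\top$. Set $U=U_0\Sigma^{1/2}$, $V=V_0\Sigma^{1/2}$ and
$$Y=U^\top PU,\qquad Z=V^\top QV,\qquad t=\operatorname{tr}Y+\operatorname{tr}Z=\sum_is_i\big(\|Pu_i\|^2+\|Qv_i\|^2\big).$$
The polar decompositions of $PU$ and $QV$ show that $f:=\|PXQ\|_*=\|Y^{1/2}Z^{1/2}\|_*$. Those of $P^\perp U$ and $Q^\perp V$, followed by Fact 3, give
$$\|P^\perp XQ^\perp\|_*=\|(\Sigma-Y)^{1/2}(\Sigma-Z)^{1/2}\|_*\ge\|X\|_*-\frac t2-\frac12\|Y-Z\|_* .$$

We bound the last term as in [24]. Put $B=Y^{1/2}$ and $D=Z^{1/2}O$, with $O$ orthogonal and chosen so that $\operatorname{tr}(B^\top D)=f$. Then $Y-Z$ is the symmetric part of $(B-D)(B+D)^\top$. Hence
$$\|Y-Z\|_*\le\|B-D\|_F\|B+D\|_F=\sqrt{t^2-4f^2}.$$
By Fact 2 and the triangle inequality,
$$\|X-S\|_*-\|S\|_*\ge\|P^\perp XQ^\perp\|_*-f\ge\|X\|_*-\frac t2-\frac{\sqrt{t^2-4f^2}+2f}2 .$$
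The last numerator is at most $\sqrt2\,t$ by Cauchy–Schwarz. ∎

**Upper bound.** Let $X=\hat A-A$, and compare $F(\hat A)$ with $F(A)$ term by term. For $j\in J$, remove $E_j$ at a cost of $2\|E_j\|_*$ and apply Lemma 1. Every other term decreases by at most $\|X\|_*$. Using (2),
$$0\ge F(\hat A)-F(A)\ge\big(1-\beta-(1+\sqrt2)\alpha\big)\|X\|_*-2\operatorname{av}\|E_j\|_*-\beta\|X\|_* .$$
Rearranging gives the claim.

**Sharpness.** Let $A=0$, $s=\sqrt2-1$ and $q_\pm=(s,\pm\sqrt{1-s^2})^\top$. Since $\alpha>\sqrt2-1$, there is a rational $f\in(1/\sqrt2,1)$ with $(2-\sqrt2)f\le\alpha$. Let each of the four matrices $e_1q_\pm^\top$ and $q_\pm e_1^\top$ make up a fraction $f/4$ of the inputs, and let the remaining inputs be zero. Both projector averages equal
$$\tfrac f2\operatorname{diag}(1+s^2,\,1-s^2)\preceq(2-\sqrt2)fI\preceq\alpha I .$$
For $t\ge0$,
$$F(te_1e_1^\top)=(1-f)t+f\sqrt{t^2-2st+1}.$$
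The right derivative at zero is $1-\sqrt2f<0$. The compact set of minimizers therefore excludes $0$. Scaling all inputs moves this set arbitrarily far from $0$. ∎

## Appendix C: Proof of Theorem 2

**Proof of Lemma 2.** Write $H=U\operatorname{diag}(\lambda_i)V^\top$. The numbers $2\lambda_i/(1+\lambda_i^2)$ lie in $[0,1]$, so $\|2\psi(H)-\operatorname{sgn}H\|\le1$. This proves the first inequality.

For the second, let $a=U^\top u$ and $b=V^\top v$. Expanding the squares gives
$$2\big(1-u^\top\psi(H)v\big)=\sum_i\frac{(a_i-\lambda_ib_i)^2+(b_i-\lambda_ia_i)^2}{1+\lambda_i^2}.$$
For any real $z$, Cauchy–Schwarz yields
$$\frac{(a_i-\lambda_ib_i)^2}{1+\lambda_i^2}\le(a_i-\lambda_iz)^2+(b_i-z)^2,$$
and likewise with $a$ and $b$ exchanged. Thus, for all vectors $x,y$,
$$2\big(1-u^\top\psi(H)v\big)\le\|u-Hy\|^2+\|v-y\|^2+\|v-H^\top x\|^2+\|u-x\|^2 .$$

Take $x=P^\perp u$ and $y=Q^\perp v$. Since $Sy=0$,
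$$u-Hy=(u-Xv)+XQv+Ey .$$
Also $\|u-Xv\|^2\le2(1-u^\top Xv)$, so $\|u-Hy\|\le\|Qv\|+\zeta$. Symmetrically, $\|v-H^\top x\|\le\|Pu\|+\zeta$. It follows that
$$1-u^\top\psi(H)v\le\|Pu\|^2+\|Qv\|^2+2\zeta+\zeta^2 .$$
This proves the claim for $\zeta\le1$. For $\zeta>1$ it holds because the left side is at most $2$. ∎

**One step.** Let $r=\operatorname{av}\|E_j\|$. Suppose that $R>0$ and $\|\theta-A\|\le R$. Put
$$X=\frac{\theta-A}R,\qquad B=\frac1K\sum_{j=1}^K\psi\Big(\frac{\theta-A_j}R\Big).$$
For unit vectors $u,v$, let $\epsilon=1-u^\top Xv\ge0$. Apply Lemma 2 on $J$, and use $\|\psi\|\le1$ off $J$. This gives
$$u^\top Bv\ge\gamma-3r/R-3\sqrt{2\epsilon}. \tag{6}$$
Let $h=\gamma/9$. Since $3h\sqrt{2\epsilon}-\epsilon\le\frac92h^2=h\gamma/2$,
$$u^\top(X-hB)v\le1-h\gamma/2+3hr/R .$$
If $R\ge12r/\gamma$, the right side is at most $1-\gamma^2/36$. Taking the supremum over $u,v$, we obtain
$$\|\theta_n-A\|\le R_n\ \text{ and }\ R_n\ge12r/\gamma\quad\Longrightarrow\quad\|\theta_{n+1}-A\|\le R_{n+1}. \tag{7}$$

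**Initialization.** If $A\ne0$, apply (6) with $\theta=0$, $R=\|A\|$ and a leading singular pair of $X$. Here $\epsilon=0$ and $\|B\|\le2\max_j\|A_j\|/R$, so
$$\|A\|\le R_0/2+3r/\gamma. \tag{8}$$
This is also true when $A=0$, and it settles the case $R_0=0$.

**Conclusion.** Let $n^*$ be the first index with $R_n<12r/\gamma$, or infinity if there is none. If $n^*>0$, then (8) and (7) give $\|\theta_n-A\|\le R_n$ for all $n\le n^*$. If $n^*=0$, then (8) gives $\|\theta_0-A\|\le9r/\gamma$. So whenever $n^*$ is finite, $\|\theta_{n^*}-A\|\le12r/\gamma$. By (4), every later iterate has error at most
$$12r/\gamma+48r/\gamma^2\le60r/\gamma^2 .$$

**Optimality.** Let half the inputs equal $A$ and half equal an arbitrary $A'$. This list is an error-free $(\alpha,\beta)$-corruption of either matrix: discard $\beta K$ of the disagreeing inputs, and assign $P_j=Q_j=I$ to the other $\alpha K$. Any output is at distance at least $\|A-A'\|/2$ from one of the two. ∎

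## Appendix D: Proof of Theorem 3

**Upper bound.** Translate so that $A=0$, and fix $k\in[d]$. Let $B_j$ be $E_j$ with its singular values clipped at $s_k(E_j)$, and put $L_j=E_j-B_j$. Then
$$k\|B_j\|+\|L_j\|_*=\|E_j\|_{(k)} .$$
Set $r=\operatorname{av}\|B_j\|$, $\ell=\operatorname{av}\|L_j\|_*$ and $\tau=12r/\gamma$. For an SVD $\hat A=\sum_is_iu_iv_i^\top$, define
$$X_t=\sum_i\min\{s_i,t\}u_iv_i^\top,\qquad g_j(t)=\|X_t-S_j-B_j\|_* .$$
Each $g_j$ is Lipschitz. With $Z_j=\operatorname{sgn}(X_t-S_j-B_j)$, the subgradient inequality bounds its right derivative:
$$g_j'(t)\ge\sum_{i:\,s_i>t}u_i^\top Z_jv_i .$$

Suppose $s_i>t>\tau$. Then $\|X_t/t\|\le1$ and $u_i^\top(X_t/t)v_i=1$. Lemma 2 gives
$$u_i^\top Z_jv_i\ge1-2\|P_ju_i\|^2-2\|Q_jv_i\|^2-6\|B_j\|/t ,$$
and therefore
$$\operatorname{av}\,u_i^\top Z_jv_i\ge1-\beta-4\alpha-6r/t\ge\beta+\gamma/2 .$$

Put $\Delta=\sum_i(s_i-\tau)_+=\|\hat A-X_\tau\|_*$. Integrating over $t>\tau$ yields
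$$\operatorname{av}\big(g_j(\infty)-g_j(\tau)\big)\ge(\beta+\gamma/2)\Delta .$$
Restoring the $L_j$ costs at most $2\ell$, and the inputs outside $J$ cost at most $\beta\Delta$. Hence
$$0\ge F(\hat A)-F(X_\tau)\ge\gamma\Delta/2-2\ell .$$
We conclude that
$$\|\hat A\|_{(k)}\le k\tau+\Delta\le\frac{12kr+4\ell}\gamma\le\frac{12}\gamma\operatorname{av}\|E_j\|_{(k)} .$$
The right side is the $k$th Ky Fan norm of $\frac{12}\gamma\operatorname{av}\operatorname{diag}(s_1(E_j),\dots,s_d(E_j))$. Fact 1 and the triangle inequality complete the proof.

**Sharpness.** Let $A=0$, $\rho=1-1/b$ and $n\ge1$. Index an orthonormal basis by the words $\omega$ over $[b]$ of length $|\omega|\le n$, so that $d\le2b^n$. Define a diagonal matrix $X$ by
$$Xe_\omega=(-1)^{|\omega|}\rho^{|\omega|-n}e_\omega .$$
Then $\|X\|=\rho^{-n}\ge e^{n/b}\ge(d/2)^{1/(b\log b)}$.

There is one input $A_j=S_j+\epsilon I$ for each triple $j=(\epsilon,\nu,a)\in\{\pm1\}^2\times[b]$, where
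$$S_j=\epsilon\sum_{|\omega|<n,\ (-1)^{|\omega|}=\epsilon}\rho^{|\omega|-n}g_\omega g_\omega^\top,\qquad g_\omega=\sqrt{b+1}\,e_\omega+\nu\sqrt{b-1}\,e_{\omega a}.$$
Its error is $E_j=\epsilon I$. We add one more input equal to $X$, with $P=Q=I$ and zero error. Thus $K=4b+1$.

*The load.* The pairs $\{\omega,\omega a\}$ occurring in $S_j$ are disjoint. We may therefore take $P_j=Q_j=\sum g_\omega g_\omega^\top/(2b)$. Averaging over $\nu$ removes the off-diagonal entries. A word occurs as a parent in at most half the triples, and as a child in at most a fraction $1/(2b)$ of them. Including the extra input, the load is at most
$$\frac{b+1}{4b}+\frac1{2b}+\frac1{4b}=\frac14+\frac1b .$$

*The median.* We claim that $\epsilon(A_j-X)\succeq0$ for every triple. On a pair $\{\omega,\omega a\}$, the matrix $\epsilon(S_j-X)$ equals
$$\rho^{|\omega|-n}\begin{pmatrix}b&\nu\sqrt{b^2-1}\\ \nu\sqrt{b^2-1}&b-1/b\end{pmatrix}\succeq0 .$$
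At an unpaired word with $(-1)^{|\omega|}=-\epsilon$, its diagonal entry is positive. Any other unpaired word has length $n$, and the entry there is $-1$. Adding $I$ proves the claim.

The signs $\epsilon_j$ of the triples sum to zero. Summing over the triples, we have for every $\theta$
$$\sum_j\|A_j-\theta\|_*\ge\sum_j\epsilon_j\operatorname{tr}(A_j-\theta)=\sum_j\epsilon_j\operatorname{tr}(A_j-X)=\sum_j\|A_j-X\|_* .$$
The extra input contributes $\|\theta-X\|_*$, which makes $X$ the unique minimizer. ∎

## Appendix E: Proof of Theorem 4

We first convert variance bounds into a corruption in the sense of Definition 1.

**Lemma 3.** *Let $S_j$ be the faults of Section 6, and let $p,v>0$. Let $(B_j,L_j,\Omega_j)$ be independent triples, each consisting of two random matrices and an event. Suppose that*
$$\mathbb P(\Omega_j^c)\le p,\qquad \mathbb E[\|L_j\|_*1_{\Omega_j}]\le\ell,\qquad \mathbb E[B_jB_j^\top1_{\Omega_j}]\preceq v^2I,\qquad \mathbb E[B_j^\top B_j1_{\Omega_j}]\preceq v^2I .$$
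*With probability at least $1-(2d+1)e^{-pK/3}$, the matrices $A+S_j+B_j+L_j$ form an $(\alpha+2p,4p)$-corruption of $A$ with $\|E_j\|_{(k)}\le2kv/\sqrt p+\ell/p$ for all $k$.*

*Proof.* Let $J$ consist of the indices for which $\Omega_j$ holds and $\|L_j\|_*\le\ell/p$. By Markov's inequality, each index is excluded with probability at most $2p$. The scalar case of (5) gives $|J|\ge(1-4p)K$, except with probability $e^{-pK/3}$.

Put $r=v/\sqrt p$ and $Y_j=1_{\Omega_j}Q_j^\perp B_j^\top B_jQ_j^\perp$. Let $Q_j'$ be the spectral projector of $Y_j$ on $(r^2,\infty)$. Since $Q'_j\preceq Y_j/r^2$, we have $\mathbb EQ_j'\preceq pI$. The range of $Q_j'$ is orthogonal to that of $Q_j$, so $\tilde Q_j=Q_j+Q_j'$ is a projector. On $\Omega_j$ it satisfies $\|B_j\tilde Q_j^\perp\|\le r$.

Construct $\tilde P_j$ in the same way from $B_j^\top$ and $P_j$. By (5), both families have load at most $\alpha+2p$, except with probability $2de^{-pK/3}$. For $j\in J$, take $S_j+\tilde P_jB_j\tilde Q_j$ as the fault. The remaining error is
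$$E_j=\tilde P_j^\perp B_j+\tilde P_jB_j\tilde Q_j^\perp+L_j ,$$
and $\|E_j\|_{(k)}\le2kr+\ell/p$. ∎

**Lemma 4.** *Before the adversary acts, $\Gamma_j=\sum_{i\in\mathcal B_j}x_T^{(i)}(x_T^{(i)})^\top$ satisfies $\Gamma_j\succeq\frac M2\sigma^2G_j$, except with probability $de^{-M/(32\kappa_w)}$.*

*Proof.* Write the whitened state as $z=(\sigma^2G_j)^{-1/2}x_T=\sum_tW_tn_t$. Here the $n_t$ are independent copies of $w_0/\sigma$, and the matrices $V_t=W_tW_t^\top$ sum to $I$. For a unit vector $u$, independence and centering give
$$\mathbb E\big[\|z\|^2(u^\top z)^2\big]=\sum_t\mathbb E\big[\|W_tn_t\|^2(u^\top W_tn_t)^2\big]+\sum_{s\ne t}\operatorname{tr}(V_s)\,u^\top V_tu+2\sum_{s\ne t}u^\top V_sV_tu .$$
Since $\|W_t\|\le1$, the first term is at most $\kappa_w\sum_t\|W_t^\top u\|^2=\kappa_w$. The second is at most $d$. The third equals $2(1-\sum_t\|V_tu\|^2)\le2$. Hence $\mathbb E(zz^\top)^2\preceq4\kappa_wI$.

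Let $h=1/(8\kappa_w)$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives $\mathbb Ee^{-hzz^\top}\preceq e^{-3h/4}I$. Apply Fact 4 to the $M$ matrices $-hz^{(i)}(z^{(i)})^\top$ with $t=-hM/2$. ∎

**Proof of the theorem.** Set $p=\gamma/32$, and first consider the data before the adversary acts. Let $\Omega_j$ be the event of Lemma 4. The condition on $M$ gives $\mathbb P(\Omega_j^c)\le p$. On $\Omega_j$,
$$D_j:=A_j-A-S_j=\sum_{i\in\mathcal B_j}w_T^{(i)}\big(\Gamma_j^{-1}x_T^{(i)}\big)^\top,\qquad \sigma^2\Gamma_j^{-1}\preceq\frac2MG^{-1}.$$
Condition on the states $x_T^{(i)}$, which determine $\Omega_j$ and are independent of the $w_T^{(i)}$. On $\Omega_j$, for any fixed projector $\Pi$,
$$\mathbb E[D_j^\top D_j\mid x]=d\sigma^2\Gamma_j^{-1},\qquad \mathbb E[D_j\Pi^\perp D_j^\top\mid x]=\sigma^2\operatorname{tr}(\Pi^\perp\Gamma_j^{-1})\,I. \tag{9}$$

Let $\mu_1\ge\dots\ge\mu_d$ be the eigenvalues of $G^{-1/2}$, with orthonormal eigenvectors $f_i$. Fix $k\in[d]$ and set
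$$\Pi=\sum_{i<k}f_if_i^\top,\qquad L_j=D_j\Pi,\qquad B_j=D_j\Pi^\perp .$$
Since $\|L_j\|_*\le\sum_{i<k}\|D_jf_i\|$, equation (9) verifies the hypotheses of Lemma 3 with
$$\ell=\sqrt{2d/M}\sum_{i<k}\mu_i,\qquad v=\sqrt{2d/M}\,\mu_k .$$
A union bound over $k$ has failure probability at most $3d^2e^{-\gamma K/96}\le\delta$.

The adversary changes at most $\beta K$ buckets, which we delete from $J$. For each $k$, the observed estimates then form an $(\alpha+2p,\beta+4p)$-corruption with
$$\|E_j\|_{(k)}\le\frac3p\sqrt{\frac{2d}M}\,\|G^{-1/2}\|_{(k)} .$$
The margins in Theorems 2 and 3 decrease by at most $16p=\gamma/2$. Theorem 2 with $k=1$ proves (a). Theorem 3, applied for each $k$ and followed by Fact 1, proves (b). ∎

## Appendix F: Proof of Proposition 1

For large $M$ we have $C_w=d\sqrt{M/\lambda}\ge d$. Let $w_t$ take each of the $2d$ values $\pm\sqrt{C_w}\,e_k$ with probability $1/(2C_w)$, and let it be zero otherwise. Its covariance is $I$, and each coordinate has fourth moment $C_w$.

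Since $A=0$, we have $x_T=w_{T-1}$ and $x_{T+1}=w_T$. Call a trajectory a *hit at $(k,l)$* if $x_{T+1}$ and $x_T$ are nonzero multiples of $e_k$ and $e_l$, respectively. A trajectory is a hit with probability $(d/C_w)^2=\lambda/M$, and the position of a hit is uniform. Let $n_{jl}$ count the trajectories of bucket $j$ for which $x_T$ is a nonzero multiple of $e_l$. It is binomial with mean $1/a$.

Consider three events.

- Every bucket contains a hit. This fails with probability at most $Ke^{-\lambda}=1/20$.
- No two hits share a row or a column. This fails with probability at most $\binom N2(\lambda/M)^2(2/d)\le1/20$.
- Every $n_{jl}$ lies in $[0.9/a,1.1/a]$. By Chebyshev's inequality this fails with probability at most $100Kda$, which is below $1/20$ for large $M$.

On their intersection, $A_j$ is the sum of $\pm e_ke_l^\top/n_{jl}$ over the hits of bucket $j$. Thus $0.9a\le\|A_j\|\le1.12a$, and different $A_j$ occupy disjoint rows and columns. This proves claim 1.

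An affine combination has a coefficient of at least $1/K$, so its norm is at least $0.9a/K$. The matrix $\frac12\sum_jA_j$ is within $0.56a$ of every input. The average spectral distance from any $\theta$ to the inputs is at least $0.9a-\|\theta\|$. Every spectral-norm median therefore has norm at least $0.34a$, which proves claim 2.

Finally, the inputs form an error-free $(1/K,0)$-corruption of $A$, and $1/K\le1/3<\sqrt2-1$. Claim 3 follows from Theorems 1 and 2. ∎
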